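# Convergence rates of the circular Bernstein density estimator with a selected origin

Claude

*Autonomous unpublished manuscript*

## Abstract

The circular Bernstein density estimator of Carnicero, Wiper and Ausín cuts the circle at an origin chosen from the data, and the available rate for its mean squared error is $n^{-2/3}$. Take the order of the polynomial proportional to $n^{2/5}$. For densities with a Lipschitz derivative, we show that the integrated risk is $O(n^{-4/5})$ however the origin is chosen, and that a simple choice attains the minimax rate $n^{-4/5}$ at every point. We then study the origin which maximizes the likelihood, for positive densities with a Lipschitz second derivative. This origin approaches the minimizers of an explicit function. The rate $n^{-4/5}$ holds at all other points, and the largest pointwise risk is at most $n^{-27/35+o(1)}$. If the minimizer is unique and nondegenerate, this exponent is exact and the origin converges at rate $n^{-2/35}$, with a limit law determined by fractional Brownian motion of index $1/4$.

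## 1. Introduction

Wind directions, animal headings and the clock times of recurring events are all observations on a circle, see e.g. Mardia and Jupp (1999). Their distributions are often skewed or have several modes, which makes non-parametric density estimation useful.

Circular kernel estimators have mean squared error of order $n^{-4/5}$ for twice differentiable densities, see Hall et al. (1987), and faster rates are possible under more smoothness, see e.g. Tsuruta (2026). On an interval, the Bernstein estimator of Vitale (1975) also has rate $n^{-4/5}$ at interior points; see Babu et al. (2002) and Ouimet (2021) for further theory. Trigonometric analogues, which do not cut the circle, are studied by Binette and Guillotte (2019) and Klar et al. (2025).

Carnicero et al. (2018) adapt Vitale's estimator by cutting the circle at an origin where the fitted density joins continuously. Among such origins they recommend the one which maximizes the likelihood. Their main result, Theorem 3.7, gives mean squared error of order $n^{-2/3}$ for any choice of origin, when the order $k$ of the polynomial is about $n^{1/3}$. They conclude that the method converges more slowly than kernel estimators. They also ask whether the selected origin converges and whether this can improve the rate. We know of no later improvement for this estimator. Results for an interval do not apply, because the cut depends on the sample.

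This paper answers both questions without changing the estimator. For $k$ proportional to $n^{2/5}$, the results are as follows.

* If $f'$ is Lipschitz, every choice of origin has integrated risk $O(n^{-4/5})$. Taking the valid origin nearest to the first observation gives risk $O(n^{-4/5})$ uniformly over the circle, which is the minimax rate (Theorem 3.4).
* If $f>0$ and $f''$ is Lipschitz, the likelihood origin approaches the minimizers of a weighted squared bias $Q$. These need not be turning points of $f$. The risk is $O(n^{-4/5})$ away from them and at most $n^{-27/35+o(1)}$ everywhere (Theorem 4.4).
* If in addition $Q$ has a unique nondegenerate minimizer, the origin converges at rate $n^{-2/35}$ with an explicit limit law (Theorem 4.2), and the exponent $27/35$ is attained at that point.

Some restriction on the origin is needed for a pointwise improvement: for arbitrary choices, no order $k\to\infty$ with $k\le\sqrt n$ improves on $n^{-2/3}$ uniformly over the circle (Proposition 3.5).

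Section 2 gives the deterministic properties of the Bernstein kernel. Section 3 treats general origins and Section 4 the likelihood origin. An example is given in Section 5, and Section 6 concludes.

## 2. Bernstein polynomial approximations with a variable origin

Angles are measured in turns, so the circle is $\mathbb T=\mathbb R/\mathbb Z$. For $x\in\mathbb T$, $|x|$ is the circular distance to $0$. Let $\mathcal F_L$ be the set of circular densities whose derivative is Lipschitz with constant $L>0$. For these, $|f'|\le L$ and $f\le1+L$. Also $0\le f+tf'+Lt^2/2$ for all real $t$, so $f'^2\le2Lf$ and $\sqrt f$ is Lipschitz. Positive constants $c,C$ may change from line to line and never depend on $k$ or $n$.

For $k\ge3$ and $x,y\in[0,1)$, put $j=\lfloor ky\rfloor$ and
$$K(x,y)=k\binom{k-1}{j}x^j(1-x)^{k-1-j},\qquad \rho(x)=x(1-x),\qquad w(x)=\Big(\frac{\rho(x)}k+\frac1{k^2}\Big)^{1/2}.$$
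Extend these periodically and let $K_\nu(\theta,\phi)=K(\theta-\nu,\phi-\nu)$. We identify kernels with integral operators, so that $K_\nu f$ is the Bernstein approximation to $f$ with origin $\nu$. The function $w$ is its local bandwidth. It satisfies $k^{-1}\le w\le k^{-1/2}$ and
$$\int w^{-s}\le C_sk^{s/2}\quad(0<s<2),\qquad \int w^{-2}\le Ck\log k,\qquad |w(x)-w(y)|\le\frac{|x-y|}{k\{w(x)+w(y)\}}.\tag{2.1}$$
For a signed measure $\mu$ and the cells $J_j=[j/k,(j+1)/k)$,
$$(K\mu)'(x)=k(k-1)\sum_{j=0}^{k-2}\{\mu(J_{j+1})-\mu(J_j)\}\binom{k-2}jx^j(1-x)^{k-2-j}.\tag{2.2}$$

### 2.1. Asymptotic properties

Let $\varphi_s$ be the centred normal density with standard deviation $s$. On $\mathbb T$ it is evaluated at the circular distance. The first two lemmas collect classical facts in the uniform form that we need.

**2.1. Lemma.**

(a) *$K(x,\cdot)$ and $K(\cdot,y)$ are unimodal probability densities on $[0,1)$, bounded by $C/w(x)$ and $C/w(y)$ respectively. The first is maximal at $y=x$.*

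(b) *With either the ordinary or the circular distance,*
$$\int K(x,y)|y-x|^p\,dy\le C_pw(x)^p,\qquad K(x,y)\le Cke^{-c|y-x|/w(x)}.$$

(c) $|K(x,y)-\varphi_{w(x)}(y-x)|\le C/\{kw(x)^2\}$.

*Proof.* $K(x,\cdot)$ is the density of $(S+\xi)/k$, where $S$ is binomial$(k-1,x)$ and $\xi$ is independent and uniform on $[0,1)$. The variance $\sigma^2$ of $S$ satisfies $1\le k^2w^2-\sigma^2\le5/4$, where $w=w(x)$. Bernstein's inequality gives (b).

Part (c) is trivial if $\sigma\le1$. Otherwise we use the local limit theorem
$$\sup_j|P(S=j)-\varphi_\sigma(j-ES)|\le C/\sigma^2.$$
It follows by Fourier inversion, since the characteristic function of $S-ES$ differs from $e^{-\sigma^2t^2/2}$ by at most $C\sigma^2|t|^3e^{-c\sigma^2t^2}$ on $[-\pi,\pi]$. Now $\sigma/k=w+O(1/k)$ and $(j-ES)/k=y-x+O(1/k)$, and both partial derivatives of $\varphi_s(u)$ are $O(s^{-2})$. This gives (c) for the ordinary distance. If the two distances differ, both are at least $\rho(x)\ge kw^2/2$, and we use $\varphi_s(u)\le C/|u|$.

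For (a), $S$ has mode $\lfloor kx\rfloor$, and (c) gives $K(x,y)\le C/w(x)$. The beta density $K(\cdot,y)$ has its mode within $1/k$ of $y$, where $w\ge w(y)/2$ by (2.1). ∎

Write $b_\nu=K_\nu f-f$ and, with $x=(\theta-\nu)\bmod1$,
$$\Delta_\nu(\theta)=\tfrac12\{(1-2x)f'(\theta)+\rho(x)f''(\theta)\}.$$

**2.2. Lemma.** *For $f\in\mathcal F_L$ we have $|b_\nu|\le C/k$, and $|b_\nu'|\le C$ away from $\nu$. The quantity $\sup_{\nu,\theta}|kb_\nu(\theta)-\Delta_\nu(\theta)|$ tends to zero if $f''$ is continuous, and is $O(k^{-1/2})$ if $f''$ is Lipschitz.*

*Proof.* The first two moments of $(S+\xi)/k-x$ are $(1-2x)/(2k)$ and $\rho(x)/k+O(k^{-2})$. Apply Taylor's theorem and Lemma 2.1(b). The derivative bound follows from (2.2). ∎

### 2.2. The effect of moving the origin

The random part of the likelihood will be governed by the symmetric finite rank operators
$$A_\nu=K_\nu+K_\nu^*-K_\nu^*K_\nu$$
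on $L^2(\mathbb T)$. They are conjugate under rotations. Since $K$ is doubly stochastic, $\|A_\nu\|_{\rm op}\le3$. Let $\|\cdot\|_{\rm HS}$ be the Hilbert–Schmidt norm.

**2.3. Lemma.** *Uniformly in $t$,*
$$v(t):=\|A_t-A_0\|_{\rm HS}^2=\kappa\sqrt{k|t|}+O\big(\sqrt k\,|t|^{3/2}+\log^Ck\big),\qquad\kappa=\frac{35-20\sqrt2}{3\sqrt\pi}.$$

*Proof.* Let $\Lambda$ denote any bound of the form $C\log^Ck$, and call a term negligible if it is smaller than every power of $1/k$.

Say that $x,z$ are close if $|x-z|\le\max\{w(x),w(z)\}\log^2k$. In that case (2.1) gives $|w(x)-w(z)|\le\Lambda/k$, so the two bandwidths have ratio at most $\Lambda$. Otherwise $K(x,z)$, $K(z,x)$ and $\varphi_{w(x)}(z-x)$ are negligible.

Fix $x$ and put $w=w(x)$. By Lemma 2.1(c), for $z$ close to $x$ and all $y$,
$$K(z,y)=\varphi_w(y-z)+O\{\Lambda/(kw^2)\}.$$
For $y=x$ this holds for all $z$. Substituting successively for the two factors gives
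$$\int K(z,x)K(z,y)\,dz=\varphi_{\sqrt2w}(y-x)+O\{\Lambda/(kw^2)\}.$$
All these kernels are negligible for $|y-x|>\Lambda w$, with a suitable $\Lambda$. Hence, with $g_a=2\varphi_{\sqrt a}-\varphi_{\sqrt{2a}}$,
$$\|A_0(x,\cdot)-g_{w^2}(\cdot-x)\|_2\le\Lambda/(kw^{3/2}),\qquad\|g_{w^2}\|_2\le Cw^{-1/2}.$$
Let $H(a,a')=\|g_a-g_{a'}\|^2_{L^2(\mathbb R)}$, which is homogeneous of degree $-1/2$. As $\int(kw^2)^{-1}\le C\log k$, we obtain
$$v(t)=\sqrt k\int H\{\rho(x)+k^{-1},\,\rho(x-t)+k^{-1}\}\,dx+O(\Lambda).$$

The function $\sqrt H$ is a metric. Since $\|\partial_ag_a\|_2=Ca^{-5/4}$,
$$\sqrt{H(a,a')}\le Ca^{-1/4}\min\{1,(a'-a)/a\}\qquad(a\le a').$$
In particular $v=O(\sqrt k)$, so we may assume $0<t\le1/4$.

For the rest of the proof, take $x\in[-1/2,1/2]$, use ordinary absolute values and put $m=\min(|x|,|x-t|)$. Recall that $\rho(u)=|u|(1-|u|)$ for $|u|\le1$. We simplify the integrand in three steps.

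1. Dropping $k^{-1}$ changes it by $O(m^{-1/2}\min\{1,1/(km)\})$, which has integral $O(k^{-1/2})$.
2. Replacing $1-|x-t|$ by $1-|x|$ changes it by $O(tm^{-1/2}\min\{1,t/m\})$, which has integral $O(t^{3/2})$.
3. Removing the common factor $1-|x|$ changes it by $O((m+t)m^{-1/2}\min\{1,t/m\}^2)$, which has integral $O(t^{3/2})$.

Extending the integral to $\mathbb R$ costs $O(t^2)$ and leaves $\sqrt t\int_{\mathbb R}H(|u|,|u-1|)\,du$.

To evaluate this, put $c_1=2$ and $c_2=-1$. Then $\langle g_a,g_{a'}\rangle=\sum_{i,j=1}^2c_ic_j\{2\pi(ia+ja')\}^{-1/2}$, and
$$\int_{-R}^R\frac{du}{\sqrt{i|u|+j|u-1|}}=4\sqrt{\frac R{i+j}}+d_{ij}+o(1),\qquad d_{ij}=\frac2{\sqrt i+\sqrt j}-\frac{2(\sqrt i+\sqrt j)}{i+j}.$$
The divergent terms cancel in $H$, leaving $-2(2\pi)^{-1/2}\sum c_ic_jd_{ij}=\kappa$. ∎

## 3. Estimation with a selected origin

Let $X_1,\dots,X_n$ be a sample from $f\in\mathcal F_L$, with empirical measure $P_n$, and let $3\le k\le\sqrt n$. Define
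$$\hat f_\nu=K_\nu P_n,\qquad d(\nu)=P_n[\nu,\nu+1/k)-P_n[\nu-1/k,\nu),\qquad\mathcal A=\{\nu:d(\nu)=0\}.$$
Carnicero et al. (2018) minimize $|d|$ and then average the first and last cell weights. Lemma 3.1 shows that $\mathcal A$ is almost surely nonempty, so the averaging has no effect. Their estimator is therefore $\hat f_{\hat\nu}$ with $\hat\nu\in\mathcal A$. (They close the cells on the right; reflecting the circle exchanges the two conventions.)

A *rule* is any measurable, possibly randomized, choice of $\hat\nu\in\mathcal A$. Its risk at $\theta$ is
$$\mathrm{MSE}(\theta)=E\{\hat f_{\hat\nu}(\theta)-f(\theta)\}^2.$$

An event is *overwhelming* if its complement has probability smaller than every power of $1/n$. We write $\xi\prec\eta$, or $\xi=O_\prec(\eta)$, if for every $\gamma>0$ it is overwhelming that $|\xi|\le n^\gamma\eta$ simultaneously for all points, origins and arcs involved.

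### 3.1. The set of valid origins

**3.1. Lemma.** *Almost surely $\mathcal A\ne\emptyset$, and every arc $[\nu,\nu']$ with $d(\nu)\le0\le d(\nu')$ meets $\mathcal A$. If $k^3/n\to\infty$, it is overwhelming, uniformly over $\mathcal F_L$, that every arc of length $k^{-1}\log^3n$ meets $\mathcal A$.*

*Proof.* The integer valued function $nd$ jumps by $+1$ at the points $X_i\pm1/k$ and by $-2$ at the points $X_i$. These $3n$ points are almost surely distinct, so an upward passage cannot miss zero. As $\int d=0$, the first claims follow.

Now let the sample size be Poisson with mean $n$. The two counts defining $d(\nu)$ are then independent Poisson variables. Since $\sqrt f$ is Lipschitz, their means satisfy
$$|\sqrt{\mu_+}-\sqrt{\mu_-}|\le C\sqrt{n/k^3}\to0.$$
The Hellinger affinity between the law of this pair and that of the interchanged pair is $\exp\{-(\sqrt{\mu_+}-\sqrt{\mu_-})^2\}\to1$. Hence, for large $n$, both $d(\nu)\ge0$ and $d(\nu)\le0$ have probability at least $1/3$.

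The values $d(2j/k)$, $0\le j<\lfloor k/2\rfloor$, are independent. The probability that some $\lceil\log^2n\rceil$ cyclically consecutive values have the same strict sign is thus at most $2k(2/3)^{\log^2n}$. Conditioning on the sample size being $n$ multiplies this by at most $C\sqrt n$. Outside this event, any two successive blocks of that length contain an upward passage. ∎

### 3.2. Asymptotic properties

Put $\alpha_n(h)=\sqrt n(P_nh-\int hf)$ and $z_\nu=K_\nu\alpha_n$, so that
$$\hat f_\nu-f=b_\nu+n^{-1/2}z_\nu.\tag{3.1}$$
The observations need not be independent given $\hat\nu$. We therefore avoid the conditioning used in Lemma 3.5 of Carnicero et al. (2018), and bound $z_\nu$ over many origins at once.

By Komlós et al. (1975), the uniform empirical process can be coupled to a Brownian bridge so that their uniform distance $\varepsilon_n$ satisfies $P(\sqrt n\,\varepsilon_n>C\log n+s)\le Ce^{-cs}$, with absolute constants. Write the bridge as $B(u)-u\zeta$, where $B$ is a Brownian motion and $\zeta=B(1)$. Let $F$ be the distribution function of $f$, and define
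$$G(h)=\int h\,d(B\circ F),\qquad G^0(h)=G(h)-\zeta\int hf.$$
Integration by parts gives, simultaneously for all $h$ of bounded total variation,
$$|\alpha_n(h)-G^0(h)|\le C\varepsilon_n\mathrm{TV}(h),\qquad\|\varepsilon_n\|_{L^p}\le C_pn^{-1/2}\log n.\tag{3.2}$$
The Hölder norms of $B$ of order below $1/2$ have all moments. Hence, for arcs $I$,
$$|G(I)|+|\alpha_n(I)|\prec(|I|+1/k)^{1/2}.\tag{3.3}$$
A unimodal density $h$ equals $\int_0^{\sup h}1_{I_s}\,ds$, where the $I_s=\{h>s\}$ are arcs with $\int|I_s|\,ds=1$. By (3.3) and the Cauchy–Schwarz inequality, simultaneously for all unimodal densities $h\le Ck$,
$$|G(h)|+|\alpha_n(h)|\prec(\sup h)^{1/2}.\tag{3.4}$$

At a fixed point there is a moment bound with no factor $n^\gamma$.

**3.2. Lemma.** *For $r\ge1/k$, let $M(\theta,r)=\sqrt r\,\sup\{|z_\nu(\theta)|:r\le w(\theta-\nu)<2r\}$. Then $\|M(\theta,r)\|_{L^p}\le C_p$, where $C_p$ depends only on $p$ and $L$.*

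*Proof.* For $s\ge1/k$, Doob's inequality and (3.2) give
$$\big\|\sup\{|\alpha_n(I)|:\theta\in I,\ |I|\le s\}\big\|_{L^p}\le C_p\sqrt s.$$
Summing over $s=2^jr$ shows that $M'=\sup_{I\ni\theta}\sqrt r\,|\alpha_n(I)|/(r+|I|)$ has $L^p$ norm at most $C_p$. By Lemma 2.1(a), all nonempty level sets $I_s$ of $K_\nu(\theta,\cdot)$ contain $\theta$. Therefore
$$\sqrt r\,|z_\nu(\theta)|\le M'\int_0^{C/r}(r+|I_s|)\,ds\le CM'.\qquad∎$$

Note that $w(x)<2r$ implies $|x|\le8kr^2$. By Hölder's inequality, for any rule, $m\in\{2,3\}$ and $p>1$,
$$E|z_{\hat\nu}(\theta)|^m\le C_p\sum_rr^{-m/2}\pi(\theta,r)^{1-1/p},\qquad\pi(\theta,r)=P(|\hat\nu-\theta|\le8kr^2).\tag{3.5}$$
The sum runs over $r=2^j/k\le k^{-1/2}$, $j\ge0$.

From now on, the main choice of order is
$$k/n^{2/5}\to\beta\in(0,\infty).\tag{3.6}$$

**3.3. Lemma.** *Assume (3.6). Fix $\theta$, let $k^{-2/3}\le r=r_n\le k^{-1/2}$, and put $\Xi_n(s)=\sqrt r\,G\{\varphi_{rs}(\cdot-\theta)\}$. Then $\Xi_n$ converges weakly, locally uniformly on $(0,\infty)$, to a continuous centred Gaussian process $\Xi$ with variance $f(\theta)/(2\sqrt\pi s)$. Moreover,*
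$$\sqrt r\,z_\nu(\theta)=\Xi_n\{w(\theta-\nu)/r\}+o_P(1),$$
*uniformly over those $\nu$ for which $w(\theta-\nu)/r$ lies in a given compact subset of $(0,\infty)$.*

*Proof.* The covariances converge to $f(\theta)\int\varphi_s\varphi_{s'}$, and $E\{\Xi_n(s)-\Xi_n(s')\}^2\le C(s-s')^2$ on compact sets. This proves the first claim.

Let $w=w(\theta-\nu)$, and let $I_s,I_s'$ be the level sets of $K_\nu(\theta,\cdot)$ and $\varphi_w(\cdot-\theta)$. They are empty for $s>C/w$. The integral $\int|I_s\triangle I_s'|\,ds$ is the $L^1$ distance between the two functions, which is at most $C\log^2k/(kw)$ by Lemma 2.1(b,c). By (3.3) and the Cauchy–Schwarz inequality,
$$z_\nu(\theta)-\alpha_n\{\varphi_w(\cdot-\theta)\}\prec k^{-1/2}w^{-1}.$$
After multiplication by $\sqrt r$ this is $O_\prec(k^{-1/6})$. Now apply (3.2). ∎

Call a rule *anchored* at a random point $V$ if $|\hat\nu-V|\le\operatorname{dist}(V,\mathcal A)+1/k$. Vitale's constant for a fixed origin $\nu\ne\theta$ is
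$$R_\nu(\theta)=\frac{\Delta_\nu(\theta)^2}{\beta^2}+\frac{\sqrt\beta\,f(\theta)}{2\sqrt{\pi\rho(\theta-\nu)}}.$$

**3.4. Theorem.** *Let $f\in\mathcal F_L$ and $3\le k\le\sqrt n$.*

(a) *For every rule, with $C$ depending only on $L$,*
$$\int\mathrm{MSE}(\theta)\,d\theta\le C\Big(\frac1{k^2}+\frac{\sqrt k}n\Big),\qquad\sup_\theta\mathrm{MSE}(\theta)\le C\Big(\frac1{k^2}+\frac kn\Big).$$
*Under (3.6) the integrated risk is thus $O(n^{-4/5})$.*

(b) *Assume (3.6). Let the rule be anchored at a point $V$ whose density is bounded uniformly in $n$ and $f$. The point may depend on the sample, as with $V=X_1$. Then*
$$\sup_{f\in\mathcal F_L}\ \sup_\theta\ \mathrm{MSE}(\theta)=O(n^{-4/5}).$$

(c) *If, in (b), $V$ is uniform and independent of the sample and $f''$ is continuous, then for every $\theta$*
$$n^{4/5}\mathrm{MSE}(\theta)\to\frac1{\beta^2}\Big\{\frac{f'(\theta)^2}{12}+\frac{f''(\theta)^2}{120}\Big\}+\frac{\sqrt{\pi\beta}}2f(\theta).$$

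*Proof.* The term $b_{\hat\nu}$ in (3.1) is $O(1/k)$. For the other term, use (3.5) with $p=8$, together with
$$\sum_rr^{-m/2}(kr^2)^{7/8}\le Ck^{m/4},\qquad m=2,3.$$

(a) Fubini's theorem gives $\int\pi(\theta,r)\,d\theta\le16kr^2$, and Jensen's inequality gives the first bound. The second follows from $\pi(\theta,r)\le1$.

(b) Lemma 3.1 gives $\pi(\theta,r)\le C(kr^2+k^{-1}\log^3n)$. The second summand contributes $O\{k^{m/2}(k^{-1}\log^3n)^{7/8}\}=o(k^{m/4})$ to (3.5). Hence $E|z_{\hat\nu}(\theta)|^m\le Ck^{m/4}$, and $m=2$ proves the claim.

(c) Take $V$ independent of the coupling. Since $\hat\nu-V\to0$ in probability, Lemmas 2.2 and 3.3, with $r=k^{-1/2}$, give
$$n^{2/5}\{\hat f_{\hat\nu}(\theta)-f(\theta)\}\xrightarrow{d}\beta^{-1}\Delta_V(\theta)+\beta^{1/4}\,\Xi\big(\sqrt{\rho(\theta-V)}\big),\tag{3.7}$$
where $\Xi$ is independent of $V$. The bound for $m=3$ makes the squares uniformly integrable. The limit is therefore $\int R_\nu(\theta)\,d\nu$, which is the stated expression. ∎

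No estimator improves on the rate in (b). The usual two point argument (Tsybakov, 2009, Chapter 2) applies on the circle, perturbing the uniform density by a mean zero bump of width $n^{-1/5}$ and height $cn^{-2/5}$.

The second bound in (a) recovers the order $n^{-2/3}$ of Carnicero et al. (2018). That order is sharp if all rules are allowed.

**3.5. Proposition.** *Let $f$ be nonuniform with $f''$ continuous. For any sequence $k\to\infty$ with $k\le\sqrt n$, there is a rule for which $\liminf n^{2/3}\sup_\theta\mathrm{MSE}(\theta)>0$.*

*Proof.* First let $k\le n^{1/3}$. We have $2\Delta_\nu=\{\rho(\cdot-\nu)f'\}'$, so $\Delta_\nu$ is never identically zero, and $\min_\nu\|\Delta_\nu\|_2>0$ by continuity. By (3.1) and the proof of Theorem 3.4(a), every rule satisfies, for large $n$,
$$\Big(\int\mathrm{MSE}\Big)^{1/2}\ge\frac ck-C\frac{k^{1/4}}{\sqrt n}\ge\frac c2\,n^{-1/3}.$$

Now let $k>n^{1/3}$. Fix $\theta$ with $f(\theta)>0$, and let the rule select from $J=[\theta-1/k,\theta]$ whenever possible. For $\nu\in J$, consider
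$$k^{-1/2}K_\nu G(\theta)\qquad\text{and}\qquad\sqrt k\,\{G[\nu,\nu+1/k)-G[\nu-1/k,\nu)\}.$$
Both are uniformly $O_P(1)$, by Lemma 3.2 and its proof. They differ from $\sqrt{n/k}\,\{\hat f_\nu(\theta)-f(\theta)\}$ and $\sqrt{nk}\,d(\nu)$, respectively, by at most $C+o_P(1)$.

Add to $G$ the measure with density $a\sqrt k\,h_0\{k(\cdot-\theta)\}$, where $h_0(u)=(1+|u+\frac12|)1_{[-2,1]}(u)$. The first quantity increases by at least $a(1-1/k)^{k-1}\ge a/3$ throughout $J$. The second changes by $-3a/4$ at the left endpoint and by $3a/4$ at the right endpoint.

The squared Cameron–Martin norm of this shift is at most $Ca^2$. An event of probability at least $1/2$ after the shift therefore has probability at least $e^{-Ca^2}/4$ before it. Take $a$ large and fixed. Then, with probability bounded away from zero,
$$d(\theta-1/k)<0<d(\theta)\qquad\text{and}\qquad\inf_{\nu\in J}\hat f_\nu(\theta)-f(\theta)\ge\sqrt{k/n}.$$
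On this event $J$ meets $\mathcal A$, by Lemma 3.1. Hence $\mathrm{MSE}(\theta)\ge ck/n\ge cn^{-2/3}$. ∎

## 4. Estimation with the likelihood origin

Throughout this section we assume

**(H)** $f$ is a fixed positive density with a Lipschitz second derivative, and $k$ satisfies (3.6).

Let $\ell(\nu)=\sum_i\log\hat f_\nu(X_i)$. The *likelihood origin* is any rule with $\ell(\hat\nu)\ge\sup_{\mathcal A}\ell-1$; the tolerance avoids assuming that the supremum is attained. Define
$$Q(\nu)=\int_\nu^{\nu+1}\frac{\Delta_\nu(\theta)^2}{f(\theta)}\,d\theta,\qquad\mathcal M=\operatorname*{arg\,min}Q,\qquad\lambda=\frac n{k^2},\qquad\delta=\Big(\frac{k^9}{n^4}\Big)^{1/7}.$$
Then $\lambda\asymp\sqrt k$, $\delta\asymp k^{-1/7}\asymp n^{-2/35}$ and $\lambda\delta^2=(k\delta)^{1/4}$.

The integrand of $Q$ is a polynomial in $\nu$ with coefficients continuous in $\theta$. It has equal values at the two endpoints, so the boundary terms cancel on the first differentiation. Hence $Q$ is twice continuously differentiable.

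### 4.1. An approximation to the likelihood

Since $f>0$, we can write $G(h)=W(h\sqrt f)$ for a Gaussian white noise $W$ on $\mathbb T$. For a finite rank operator $T=\sum g_i\otimes h_i$, put $W[T]=\sum W(g_i)W(h_i)$. This depends only on the symmetric part of $T$. If $T$ is symmetric with eigenvalues $\mu_i$, then $W[T]=\sum\mu_i\xi_i^2$ with independent standard normal $\xi_i$, so that
$$\operatorname{Var}W[T]=2\|T\|^2_{\rm HS},\qquad\|W[T]-\operatorname{tr}T\|_{L^p}\le C_p\|T\|_{\rm HS}.$$

Let $\Phi(s)$, for $s\in\mathbb T$ or $\mathbb T^2$, be a continuous family of centred linear or quadratic forms with $\|\Phi(s)-\Phi(s')\|_{L^2}\le n^C|s-s'|^{1/2}$. Then
$$\Phi(s)\prec1+\|\Phi(s)\|_{L^2}.\tag{4.1}$$
To see this, apply Markov's inequality with high moments on a grid of mesh $n^{-C'}$, with $C'$ large, and Kolmogorov's continuity criterion between grid points. The increment condition holds for all families below, because $\|K_\nu-K_{\nu'}\|_{\rm HS}\le Ck^2|\nu-\nu'|^{1/2}$. We take continuous versions. These agree with the pathwise integrals below, which are continuous in $\nu$.

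Define $U(\nu)=W[A_\nu]$. White noise is rotation invariant, so $U$ is a stationary process on $\mathbb T$.

The Gaussian approximation of quadratic functionals of density estimators goes back to Bickel and Rosenblatt (1973). The operator $A_\nu$ plays the part of the kernel $2K-K*K$ in Fan et al. (2001).

**4.1. Lemma.** *Uniformly in $\nu$,*
$$2\ell(\nu)-2\sum_i\log f(X_i)=U(\nu)-\lambda Q(\nu)+O_\prec(1).$$

*Proof.* Suppress $\nu$, write $w$ for $w(\cdot-\nu)$, and put $\eta=(\hat f-f)/f$.

By (3.4), $z\prec w^{-1/2}$. By (2.2), $z'/(k-1)$ is the difference of the values of $\alpha_n$ at two unimodal densities bounded by $C/w$, so $z'\prec kw^{-1/2}$. As $k^{-1}\le C(nw)^{-1/2}$, Lemma 2.2 gives
$$\eta\prec(nw)^{-1/2}\le\sqrt{k/n},\qquad\eta'\prec k(nw)^{-1/2}.$$

Let $\chi=\log(1+\eta)-\eta$. By (2.1), $\|\chi\|_1\prec\sqrt k/n$ and $\mathrm{TV}(\chi)\prec k^{3/2}/n$, including the jump at the origin. Integrating by parts on each of the $k$ cells and using (3.3),
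$$\sqrt n\,\alpha_n(\chi)\prec\sqrt{n/k}\,\{k\|\chi\|_1+\mathrm{TV}(\chi)\}\prec k/\sqrt n\le1.$$
Also $\int\eta f=0$ and $n\int|\eta|^3f\prec k^{3/4}/\sqrt n\le1$. Up to $O_\prec(1)$, the left side of the lemma is therefore $2\sqrt n\,\alpha_n(\eta)-n\int\eta^2f$. With $q=b/f$, this equals
$$-n\int\frac{b^2}f+2\sqrt n\,\alpha_n(q-K^*q)+\Big\{2\alpha_n(z/f)-\int\frac{z^2}f\Big\}.\tag{4.2}$$

*The first term* is $-\lambda Q+O(1)$, by Lemma 2.2.

*The second term.* We have $kq=\Delta/f+O(k^{-1/2})$, and $\Delta/f$ is uniformly Lipschitz on the cut circle. The beta density $K(\cdot,y)$ has mean absolute distance $O(k^{-1/2})$ from $y$ on that interval. Thus $\|q-K^*q\|_\infty\le Ck^{-3/2}$. Moreover, $\mathrm{TV}(q)\le C$ and $\mathrm{TV}(K^*q)\le2k\|q\|_\infty\le C$. By (3.2) and (4.1), the second term is $O_\prec(1)$.

*The third term.* We first replace $\alpha_n$ by $G^0$. Put $z^0=KG^0$. By (3.2), $z-z^0\prec n^{-1/2}w^{-1}$, so
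$$\int|z^2-(z^0)^2|\prec k^{3/4}/\sqrt n\le1.$$
Since $\mathrm{TV}(z/f)\prec k^{5/4}\asymp\sqrt n$, we also have
$$\alpha_n(z/f)=G^0(z/f)+O_\prec(1)=\alpha_n(\psi)+O_\prec(1),\qquad\psi(y)=G^0\{K(\cdot,y)/f\}.$$
The process $x\mapsto G(1_{[0,x]}/f)$ is a Brownian motion with a Lipschitz time change, so the argument for (3.4) gives $\psi\prec w^{-1/2}$. As $\psi$ is constant on cells, $\mathrm{TV}(\psi)\le2k\|\psi\|_1\prec k^{5/4}$. Hence
$$\alpha_n(\psi)=G^0(\psi)+O_\prec(1)=G^0(z^0/f)+O_\prec(1).$$

Next we replace $G^0$ by $G$. We have $z^0=KG-\zeta f(1+q)$, $\int z^0=0$ and $\int KG=\zeta$. Furthermore, $\zeta$, $G(q)$ and $\int|qKG|$ are all $O_\prec(1)$. Up to $O_\prec(1)$, the third term of (4.2) is thus
$$2G(KG/f)-\int\frac{(KG)^2}f=W[\tilde A],$$
where $\tilde A=\tilde K+\tilde K^*-\tilde K^*\tilde K$ and $\tilde K=f^{-1/2}Kf^{1/2}$.

Finally, Lemma 2.1 gives $\|K\|^2_{\rm HS}\le C\sqrt k$ and
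$$\|\tilde K-K\|^2_{\rm HS}\le C\iint K(x,y)^2|x-y|^2\,dx\,dy\le Ck^{-1/2}.$$
Since $\operatorname{tr}\tilde K=\operatorname{tr}K$, both $\operatorname{tr}(\tilde A-A)=\|K\|_{\rm HS}^2-\|\tilde K\|_{\rm HS}^2$ and $\|\tilde A-A\|_{\rm HS}$ are bounded. By (4.1), $W[\tilde A]=U+O_\prec(1)$. ∎

The trace of $A_\nu$ does not depend on $\nu$, so Lemma 2.3 and (4.1) give
$$U(s)-U(t)\prec1+(k|s-t|)^{1/4}.\tag{4.3}$$
Put $Y=U-\lambda Q$. By Lemma 3.1, on an overwhelming event a maximizer of $Y$ lies within $k^{-1}\log^3n$ of a valid origin. Hence Lemma 4.1 and (4.3) imply
$$\max_{\mathbb T}Y-Y(\hat\nu)\prec1.\tag{4.4}$$

### 4.2. Convergence of the origin

Let $B_{1/4}$ be the continuous centred Gaussian process on $\mathbb R$ with $B_{1/4}(0)=0$ and $E\{B_{1/4}(u)-B_{1/4}(u')\}^2=|u-u'|^{1/2}$. The next proof follows the localization scheme of Kim and Pollard (1990). Fractional Brownian limits of this type arise in a regression problem in McKeague and Sen (2010).

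**4.2. Theorem.** *Under (H), the likelihood origin satisfies $Q(\hat\nu)-\min Q\prec n^{-1/10}$. If $\mathcal M=\{\nu_*\}$ and $Q''(\nu_*)>0$, then*
$$\frac{\hat\nu-\nu_*}\delta\xrightarrow{d}\tau:=\Big\{\frac{8\kappa}{Q''(\nu_*)^2}\Big\}^{2/7}\operatorname*{arg\,max}_{u\in\mathbb R}\{B_{1/4}(u)-u^2\}.$$
*This holds jointly with the convergence of $\Xi_n$ in Lemma 3.3, and $\tau$ is independent of $\Xi$.*

*Proof.* By (4.3) and (4.4), $\lambda\{Q(\hat\nu)-\min Q\}\prec k^{1/4}$, which is the first claim.

Put $Z_n(u)=(k\delta)^{-1/4}\{U(\nu_*+\delta u)-U(\nu_*)\}$. By Lemma 2.3,
$$E\{Z_n(u)-Z_n(u')\}^2\to2\kappa|u-u'|^{1/2}.$$
After diagonalization, a finite linear combination of values of $Z_n$ and $\Xi_n$ has the form $\sum\mu_i(\xi_i^2-1)+\sum a_i\xi_i$. Here $\sum\mu_i^2$ and $\sum a_i^2$ converge, and $\max|\mu_i|\le C(k\delta)^{-1/4}\to0$. Its log characteristic function at $s$ is therefore
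$$-s^2\sum\mu_i^2-\tfrac12s^2\sum a_i^2+o(1).$$
Thus the finite dimensional laws of $(Z_n,\Xi_n)$ converge to those of $(\sqrt{2\kappa}B_{1/4},\Xi)$, with independent components.

Let $\tilde Z_n$ interpolate $Z_n$ linearly between the points with $\delta u\in k^{-1/2}\mathbb Z$. By (4.3), $\sup|Z_n-\tilde Z_n|\prec k^{1/8-3/14}$, so this difference is $o_P(1)$. Lemma 2.3 gives
$$\|\tilde Z_n(u)-\tilde Z_n(u')\|_{L^8}\le C|u-u'|^{1/4},$$
first on the grid and then everywhere. Kolmogorov's criterion yields local tightness and, after rescaling, $E\sup_{|u|\le R}|\tilde Z_n(u)|\le CR^{1/4}$.

Take $\hat\nu-\nu_*\in[-1/2,1/2)$. By (4.4), $\hat u=(\hat\nu-\nu_*)/\delta$ maximizes
$$\tilde Z_n(u)-\delta^{-2}\{Q(\nu_*+\delta u)-Q(\nu_*)\},\qquad|u|\le1/(2\delta),$$
up to $o_P(1)$. The subtracted term is at least $cu^2$ and converges locally uniformly to $Q''(\nu_*)u^2/2$. Markov's inequality on the shells $2^j<|u|\le2^{j+1}$ gives
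$$P(|\hat u|>2^J)\le C\sum_{j\ge J}2^{-7j/4}+o(1).$$
Hence $(Z_n,\Xi_n,\hat u)$ is tight.

In any subsequential limit, the last coordinate maximizes $\sqrt{2\kappa}B_{1/4}(u)-Q''(\nu_*)u^2/2$. A continuous Gaussian process on $\mathbb R$ whose increments have nonzero variance has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Self-similarity gives this maximizer the law of $\tau$. ∎

### 4.3. Asymptotic properties of the estimator

The variance of $\hat f_\nu(\theta)$ is large when $\nu$ is very near $\theta$. To bound the risk everywhere, we must show that $\hat\nu$ does not concentrate on scales below $\delta$. We combine stationarity with a change of measure, an idea from the persistence theory of fractional Brownian motion (Molchan, 1999). Since $U$ is quadratic in $W$, we change the covariance of the noise rather than its mean.

**4.3. Lemma.** *Under (H), for every $\gamma>0$ there is a constant $C$ such that*
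$$P(|\hat\nu-\theta|\le\epsilon)\le Cn^\gamma\epsilon/\delta\qquad\text{for all }\theta\text{ and all }\epsilon\ge k^{-4/7}.$$

*Proof.* Assume $\gamma<1$ and $n$ large. Put $N=n^{\gamma/12}$, $a=N^8\epsilon$ and $\bar a=N^{-3}\delta$. The claim is trivial unless $a\le\bar a$. Let $\mathcal I=\{t:a\le|t|\le\bar a\}$.

*Step 1: removing the drift.* Work on the overwhelming event where (4.3) and (4.4) hold with factor $N$. Comparing $Y(\hat\nu)$ with $Y(\hat\nu\pm\delta)$ gives $|Q'(\hat\nu)|\le CN\delta$. If $|\hat\nu-\theta|\le\epsilon$, then for $t\in\mathcal I$,
$$U(\theta+t)-U(\theta)\le N+CN\lambda\delta|t|+2N(k\epsilon)^{1/4}\le C_0N^{-1}(k|t|)^{1/4}.$$
Here we used $\lambda\delta|t|=(k|t|)^{1/4}(|t|/\delta)^{3/4}$. By stationarity, it suffices to bound the probability of
$$\mathcal E=\{U(t)-U(0)\le C_0N^{-1}(k|t|)^{1/4}\text{ for all }t\in\mathcal I\}.$$

*Step 2: a smaller event.* Let $\mathcal E_0=\{U(t)<U(0)\text{ for all }t\in\mathcal I\}$. Its translates by $0,a,\dots,\lfloor\bar a/a\rfloor a$ are disjoint and equally likely. Thus $P(\mathcal E_0)\le a/\bar a$.

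*Step 3: perturbing the noise.* Let $D_t=A_t-A_0$. Let $s_0,\dots,s_{J-1}$ be the numbers $2^ja\le\bar a$, so that $J\le C\log n$, and define
$$T=\frac1J\sum_j(ks_j)^{-1/4}(D_{s_j}+D_{-s_j}).$$
By Lemma 2.3, $\|T\|_{\rm HS}\le C$. Also $\|T\|_{\rm op}\le C(ka)^{-1/4}\to0$. For $s>0$, polarization, Lemma 2.3 and the concavity of the square root give
$$\begin{aligned}\langle D_t,D_s+D_{-s}\rangle_{\rm HS}&=v(t)+v(s)-\tfrac12\{v(t-s)+v(t+s)\}\\&\ge\kappa\sqrt{k\min(|t|,s)}-C\sqrt k\,(|t|^{3/2}+s^{3/2})-C\log^Ck\end{aligned}$$
whenever $s,t\in\mathcal I$. In the sum over $j$, keep only the positive term for which $s_j\le|t|<2s_j$. This yields
$$\langle D_t,T\rangle_{\rm HS}\ge(k|t|)^{1/4}\Big\{\frac\kappa{2J}-C\Big(\frac{\bar a^5}a\Big)^{1/4}\Big\}-C\ge\frac{c(k|t|)^{1/4}}{\log n},\qquad t\in\mathcal I,\tag{4.5}$$
because $\bar a^5/a\le Ck^{-1/7}$ and $(k|t|)^{1/4}\ge k^{3/28}$.

Put $W'(h)=W(h-Th)$ and $U'(t)=W'[A_t]$. Then
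$$U'(t)-U'(0)=U(t)-U(0)+W[\Gamma_t],\qquad\Gamma_t=TD_tT-TD_t-D_tT.$$
Since $\|D_t\|_{\rm op}\le6$, we have $\|\Gamma_t\|_{\rm HS}\le C$ and $\operatorname{tr}\Gamma_t=-2\langle D_t,T\rangle_{\rm HS}+O(1)$. By (4.1), with bounds uniform in $\epsilon$,
$$W[\Gamma_t]=-2\langle D_t,T\rangle_{\rm HS}+O_\prec(1).$$
Together with (4.5), this shows that on an overwhelming event, $\mathcal E$ implies that $\mathcal E_0$ occurs for $W'$.

*Step 4: the cost of the perturbation.* Let $\mu_i$ be the nonzero eigenvalues of $T$. The noise $W'$ is obtained by multiplying finitely many independent standard normal coordinates of $W$ by $\sigma_i=1-\mu_i$. For fixed $p>1$ and large $n$, the likelihood ratio of $W'$ with respect to $W$ has $p$th moment
$$\prod_i\sigma_i^{1-p}\{p-(p-1)\sigma_i^2\}^{-1/2}\le\exp\Big(C_p\sum_i\mu_i^2\Big)\le C_p',$$
since the terms linear in $\mu_i$ cancel. By Hölder's inequality and Step 2,
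$$P(\mathcal E)\le C_p(a/\bar a)^{1-1/p}+O(n^{-1}).$$
Finally, $a/\bar a=N^{11}\epsilon/\delta\ge1/n$. Taking $p=12/\gamma$ completes the proof. ∎

We can now give the rates for the estimator with the recommended origin.

**4.4. Theorem.** *Assume (H) and let $\hat\nu$ be the likelihood origin.*

(a) *$\mathrm{MSE}(\theta)=O(n^{-4/5})$ uniformly on compact subsets of $\mathbb T\setminus\mathcal M$. If $\mathcal M=\{\nu_*\}$, then*
$$n^{4/5}\mathrm{MSE}(\theta)\to R_{\nu_*}(\theta)\qquad\text{for every }\theta\ne\nu_*.$$

(b) $\sup_\theta\mathrm{MSE}(\theta)\le n^{-27/35+o(1)}$.

(c) *If $\mathcal M=\{\nu_*\}$ and $Q''(\nu_*)>0$, then $\liminf n^{27/35}\mathrm{MSE}(\nu_*)>0$. Consequently, $\sup_\theta\mathrm{MSE}(\theta)=n^{-27/35+o(1)}$.*

*Proof.* (a) By Theorem 4.2, it is overwhelming that $\hat\nu$ stays a fixed distance from the given compact set. The terms of (3.5) with $r<ck^{-1/2}$ therefore contribute $o(1)$, and $E|z_{\hat\nu}(\theta)|^m\le Ck^{m/4}$ for $m=2,3$. This gives the rate and uniform integrability. If $\mathcal M=\{\nu_*\}$, then $\hat\nu\to\nu_*$ in probability. Hence (3.7) holds with $\nu_*$ in place of $V$, which gives the constant.

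(b) By Lemma 4.3,
$$\pi(\theta,r)\le Cn^\gamma\bar\pi(r),\qquad\bar\pi(r)=\min\{1,\max(kr^2,k^{-4/7})/\delta\}.$$
If $kr^2\ge k^{-4/7}$, the inequality $\min(1,x)\le\sqrt x$ gives $\bar\pi(r)/r\le\sqrt{k/\delta}\le Ck^{4/7}$. Otherwise $\bar\pi(r)/r\le k^{3/7}/\delta\le Ck^{4/7}$. Since $\bar\pi(r)\ge1/n$ for large $n$, (3.1) and (3.5) give
$$\sup_\theta\mathrm{MSE}(\theta)\le Ck^{-2}+C_{\gamma,p}\,n^{\gamma+1/p}\,\frac{k^{4/7}\log n}n.$$
Here $k^{4/7}/n\asymp n^{-27/35}$, and $\gamma$ and $1/p$ are arbitrarily small.

(c) Apply Lemma 3.3 at $\theta=\nu_*$ with $r=\sqrt{\delta/k}\asymp k^{-4/7}$. By Theorem 4.2, $w(\nu_*-\hat\nu)/r$ converges in law to $|\tau|^{1/2}$. The law of the iterated logarithm at zero shows that $B_{1/4}(u)-u^2$ takes positive values, so $\tau\ne0$ almost surely. Also $\sqrt{nr}\,b_{\hat\nu}=O(k^{-1/28})$. Hence
$$\sqrt{nr}\,\{\hat f_{\hat\nu}(\nu_*)-f(\nu_*)\}\xrightarrow{d}\Xi(|\tau|^{1/2}).$$
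By independence, the limit is a nondegenerate normal scale mixture. As $nr\asymp n^{27/35}$, Fatou's lemma gives the result. ∎

## 5. An example

Carnicero et al. (2018, Theorem 2.2) show that the valid origins of the population approximation cluster at turning points of $f$. The selected origin need not do so. Consider
$$f(\theta)=1+ah(\theta),\qquad h(\theta)=\cos2\pi\theta+\sin4\pi\theta.$$
As $a\to0$, the function $4Q/a^2$ converges, together with its first two derivatives, to
$$Q_0(\nu)=\int_0^1\big[\{\rho(x)h'(\nu+x)\}'\big]^2dx=\int_0^1\{2\rho(x)h'(\nu+x)^2+\rho(x)^2h''(\nu+x)^2\}\,dx.$$
For $m\ne0$, the $m$th Fourier coefficients of $\rho$ and $\rho^2$ are $-2/(2\pi m)^2$ and $-24/(2\pi m)^4$. With $s=2\pi\nu$, it follows that
$$Q_0(\nu)=\text{const}-104\sin s-\tfrac14\cos2s-\tfrac8{27}\sin3s+\tfrac14\cos4s.$$
This is a polynomial in $\sin s$ whose derivative is negative on $[-1,1]$. Its only minimizer is therefore $\nu=1/4$, and $Q_0''(1/4)>0$.

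For every sufficiently small $a>0$, all the hypotheses of Theorems 4.2 and 4.4 thus hold, with $\nu_*$ close to $1/4$. Since $|h'(1/4)|=6\pi=\max|h'|$, the likelihood cuts the circle near the steepest point of the density.

## 6. Conclusions

The circular Bernstein estimator need not converge more slowly than a kernel estimator. For densities with a Lipschitz derivative and $k$ proportional to $n^{2/5}$, every rule has integrated risk $O(n^{-4/5})$, and the rule anchored at the first observation attains the minimax rate at every point. Under (H), the likelihood origin gives this rate away from the minimizers of $Q$. At a unique nondegenerate minimizer its exact exponent is $27/35$, which lies between $2/3$ and $4/5$.

The order $k$ has been deterministic throughout, so the results do not cover its selection by cross validation. We have not determined whether the factor $n^{o(1)}$ in Theorem 4.4(b) can be removed, nor how the likelihood origin behaves when $f$ has zeros.
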